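\documentclass[a4paper,10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\LARGE\bf A Short Proof of the Resilience of Distributed $H_\infty$
Observers with Dynamic Rejection of Biasing Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit Ugrinovskii's distributed $H_\infty$ observer, in which feedback
from a network of detectors cancels biasing attacks. His resilience theorem
assumes strict linear matrix inequalities, and local Riccati solutions that
are bounded and uniformly positive definite. Under the same assumptions we
give a short self-contained proof. One calculation yields a scalar
differential inequality for the whole closed loop. It gives exponential
convergence when there are no disturbances or attacks. For square integrable
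disturbances and admissible attacks, it also gives $L_2$ convergence, attack
tracking and the $H_\infty$ bound. The constants are the original ones,
except for a misprinted weight on the initial error, which we show must be
corrected.
\end{abstract}

\section{Introduction}

Observers that cooperate over a network also share their mistakes: an
adversary who adds a bias to the dynamics of one observer can corrupt the
estimates of the others. Deghat, Ugrinovskii, Shames and
Langbort~\cite{DUSL} showed how to detect such attacks.
Ugrinovskii~\cite{U18} then fed the detector outputs back into the observers
to cancel the bias. His main result, \cite[Theorem~1]{U18}, guarantees
stability and $H_\infty$ performance of this closed loop when certain linear
matrix inequalities (LMIs) hold and the Riccati equations at each node have
bounded, uniformly positive definite solutions.

The argument in~\cite{U18} rests on the decoupling technique of Zamani and
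Ugrinovskii~\cite{ZU}, in which each node treats the errors of its neighbours
as fictitious disturbances. A stability statement and an integral bound are
given for the detectors, then again for the observers, and the two results
are composed. For exponential convergence the composition needs a cascade
argument, since the detectors drive the observers even when there is no
attack. The two intermediate results are not proved in~\cite{U18}, and the
arXiv versions of~\cite{ZU,U17} also omit the corresponding proofs. The
journal version~\cite{U19} treats a more general attack scenario. It keeps the
two stages, states one lemma that covers both networks, and assumes that the
coefficients of the plant and sensors are uniformly bounded.

This paper proves the theorem directly, using three observations. First, a
sensor is a link from a node whose estimate is exact, so only one kind of
channel has to be considered. Second, the matrix in the LMIs is a sum of
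quadratic forms, one for each link, and each form is exactly what remains
after completing the square in the noise of that link. No fictitious
disturbances or local filtering problems are therefore needed. Third, the
detector and observer estimates can be added \emph{before} they are
integrated. The result is a single inequality,
\[
 \dot V+cV+\bar\gamma^{-2}e'Pe\le g ,
\]
where $V$ is a quadratic form in all the errors and $g$ is the weighted power
of the disturbances. Every claim of the theorem can be read off from it. This
removes the two intermediate stability results, the two intermediate integral
bounds and the cascade argument, and it uses no uniform bounds on the plant
or sensor coefficients.

The tools are not new. Completing squares with the inverse Riccati solution
is classical in $H_\infty$ theory~\cite{BB}, and~\cite{U18} names this method
and our function $V_d$ in its outline for the detectors. Covering both
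networks by one statement appears in~\cite[Lemma~2]{U19}. An extra node
labelled $0$ is familiar from leader following~\cite{JLM}, and weighted sums
of Lyapunov functions are standard for interconnected systems~\cite{Khalil}.
Our contribution is the shorter route. The comparison with~\cite{U19} is
based on its design procedure and the statement of its Lemma~2; we have not
examined the later parts of that paper.

\emph{Notation}: A prime denotes transposition, $\|\cdot\|$ is the Euclidean
norm, and $L_2=L_2[0,\infty)$. Inequalities between symmetric matrices refer
to definiteness. A vector without its node index, such as $e$, is the stack of
$e_1,\dots,e_N$. Solutions of differential equations are locally absolutely
continuous, and relations involving derivatives hold almost everywhere.

\section{Biasing attacks on a network of observers}

The plant, the measurement at node $i\in\{1,\dots,N\}$, and the message that
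node $i$ receives from a neighbour
$j\in\mathbf N_i\subseteq\{1,\dots,N\}\setminus\{i\}$ are
\[
 \dot x=Ax+Bw,\qquad y_i=C_ix+D_iv_i,\qquad
 c_{ij}=W_{ij}\hat x_j+H_{ij}v_{ij}.
\]
Here $x\in\mathbb R^n$, $\hat x_j$ is the estimate at node $j$, and
$w,v_i,v_{ij}$ are disturbances. The matrices $W_{ij},H_{ij}$ are constant,
while $A,B,C_i,D_i$ may depend on time, with $D_iD_i'>0$.

We regard the plant as node $0$ and put
\[
 \hat x_0=x,\quad c_{i0}=y_i,\quad W_{i0}=C_i,\quad H_{i0}=D_i,\quad
 v_{i0}=v_i .
\]
The formula for $c_{ij}$ then holds for $j=0$ too. From now on $\sum_j$ runs
over $\mathbf N_i\cup\{0\}$, and $\sum_i$ runs over $1,\dots,N$.

The adversary adds a term $F_if_i$ to the dynamics of observer $i$, where
$F_i$ is a known constant matrix. Following~\cite{DUSL,U18}, the unknown
input $f_i$ is modelled by a tracking loop. Fix a proper rational $G_i(s)$
such that the negative feedback loop formed by $G_i$ and an integrator is
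internally stable. In particular, $T_i(s)=(sI+G_i(s))^{-1}$ has no poles in
$\operatorname{Re}s\ge0$. Let $(\Omega_i,\Gamma_i,\Upsilon_i)$ be a minimal
realization of $-G_i(s)/s$. The state $\epsilon_i$ and the tracking error
$\nu_i$ of the loop are defined by
\begin{equation}\label{model}
 \dot\epsilon_i=\Omega_i\epsilon_i+\Gamma_i\nu_i,\qquad
 \nu_i=\Upsilon_i\epsilon_i-f_i,\qquad \epsilon_i(0)=0 .
\end{equation}
Note that $f_i\equiv0$ gives $\epsilon_i\equiv0$ and $\nu_i\equiv0$.

An input is \emph{admissible} if $f_i=f_{i1}+f_{i2}$, where $f_{i2}\in L_2$
and the Laplace transform of $f_{i1}$ satisfies $sf_{i1}(s)\in H_\infty$,
that is, $sf_{i1}(s)$ is analytic and bounded in
$\operatorname{Re}s>0$.\footnote{In~\cite{U18} this bound is written as a
supremum over the imaginary axis. We read it as an $H_\infty$ norm, as is
needed to exclude inputs such as $\exp(t)$. Theorem~\ref{main} covers every
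input with $\nu_i\in L_2$, however the class is described.}
Constant biases are admissible.

\begin{lemma}\label{attack}
If $f_i$ is admissible, then $\nu_i\in L_2$.
\end{lemma}

\begin{proof}
This fact is from~\cite{DUSL}; we include a proof for completeness. By the
Paley--Wiener theorem~\cite[Ch.~19]{Rudin}, the Laplace transform maps $L_2$
onto the space $H_2$ of functions analytic in $\operatorname{Re}s>0$ whose
square integrals along vertical lines are uniformly bounded. Transforming
\eqref{model} gives
\[
 \nu_i(s)=-T_i(s)\,[sf_{i1}(s)]-[sT_i(s)]\,f_{i2}(s).
\]
Since $T_i$ is stable and strictly proper, $T_i\in H_2$ and
$sT_i\in H_\infty$. Each term is thus a product of an $H_2$ function and an
$H_\infty$ function, so it lies in $H_2$.
\end{proof}

\section{Problem Formulation}

We now write the construction of~\cite{U18} in this notation. The controlled
observer at node $i$ is
\begin{equation}\label{obs}
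 \dot{\hat x}_i=A\hat x_i+\sum_jK_{ij}\zeta_{ij}+F_i(f_i-\varphi_i),\qquad
 \zeta_{ij}=c_{ij}-W_{ij}\hat x_i,\qquad \hat x_i(0)=\xi_i .
\end{equation}
The signal $\varphi_i=\Upsilon_i\hat\epsilon_i$ comes from the detector
\begin{align}
 \dot{\hat e}_i&=A\hat e_i-\sum_jK_{ij}W_{ij}(\hat e_i-\hat e_j)
   +\sum_j(\hat K_{ij}-K_{ij})\rho_{ij}, & \hat e_i(0)&=0,\label{det1}\\
 \dot{\hat\epsilon}_i&=\Omega_i\hat\epsilon_i+\sum_j\check K_{ij}\rho_{ij},
   & \hat\epsilon_i(0)&=0,\label{det2}
\end{align}
where $\rho_{ij}=\zeta_{ij}-W_{ij}(\hat e_i-\hat e_j)$ and $\hat e_0=0$.

To define the gains, choose constant matrices $Z_{ij}>0$ for
$j\in\mathbf N_i$, put $Z_{i0}=0$, and let
\[
 U_{ij}=H_{ij}H_{ij}'+Z_{ij},\quad
 J_i=\sum_jW_{ij}'U_{ij}^{-1}W_{ij},\quad
 \mathbf A_i=\begin{bmatrix}A&-F_i\Upsilon_i\\0&\Omega_i\end{bmatrix},\quad
 \mathbf B_i=\begin{bmatrix}B&F_i\\0&\Gamma_i\end{bmatrix}.
\]
Let $\Pi=[I\ \ 0]$ select the first $n$ coordinates. Choose
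$\gamma,\bar\gamma>0$, constant symmetric matrices
$\mathbf R_i=\diag[R_i,\check R_i]$ and $\bar R_i$, and positive definite
matrices $\mathbf X_i=\diag[X_i,\check X_i]$ and $\bar X_i$. Node $i$ solves
\begin{align}
 \dot{\mathbf Y}_i&=\mathbf A_i\mathbf Y_i+\mathbf Y_i\mathbf A_i'
  +\mathbf B_i\mathbf B_i'
  -\mathbf Y_i(\Pi'J_i\Pi-\gamma^{-2}\mathbf R_i)\mathbf Y_i,
  &\mathbf Y_i(0)&=\mathbf X_i^{-1},\label{ricd}\\
 \dot Y_i&=AY_i+Y_iA'+BB'+F_iF_i'-Y_i(J_i-\bar\gamma^{-2}\bar R_i)Y_i,
  &Y_i(0)&=\bar X_i^{-1},\label{rico}
\end{align}
and uses the gains
\begin{equation}\label{gains}
 \begin{bmatrix}\hat K_{ij}\\ \check K_{ij}\end{bmatrix}
  =\mathbf Y_i\Pi'W_{ij}'U_{ij}^{-1},\qquad
 K_{ij}=Y_iW_{ij}'U_{ij}^{-1}.
\end{equation}
These are the equations and gains of~\cite{U18}. The matrix $\mathbf E_i$
there is block diagonal with blocks $U_{ij}$, and the gains
$L_i^r,\hat L_i^r,\check L_i^r$ are our $K_{i0},\hat K_{i0},\check K_{i0}$.

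Define the symmetric $nN\times nN$ matrix $M$ by its quadratic form:
\begin{equation}\label{M}
 z'Mz=\sum_i\sum_j\bigl(q_{ij}'Z_{ij}q_{ij}-2q_{ij}'W_{ij}z_j\bigr),
 \qquad q_{ij}=U_{ij}^{-1}W_{ij}z_i,\quad z_0=0 .
\end{equation}
The terms with $j=0$ vanish, so $M$ is constant. It is the matrix
$\Phi+\Phi'-\Delta$ of~\cite{U18}: the first terms in \eqref{M} sum to
$z'\Delta z$, and the second terms to $2z'(\Phi-\Delta)z$.

Let $R=\diag[R_1,\dots,R_N]$ and $\bar R=\diag[\bar R_1,\dots,\bar R_N]$, and
let $P\ge0$ be a given performance weight. The hypotheses of
\cite[Theorem~1]{U18} give the following two conditions.
\begin{itemize}
\item[(A)] $R+\gamma^2M>0$, \ $\bar R+\bar\gamma^2M>P$, \ and
 $\check R_i>\Upsilon_i'\Upsilon_i$ for all $i$.
\item[(B)] Equations \eqref{ricd} and \eqref{rico} have symmetric solutions
 on $[0,\infty)$ that lie between $\alpha_1I$ and $\alpha_2I$, for some
 constants $\alpha_1,\alpha_2>0$.
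\end{itemize}
Our task is to deduce the resilience of \eqref{obs}--\eqref{det2} from (A)
and (B).\footnote{As in~\cite{U18}, the observers may use different weights
$Z_{ij}$ from the detectors. Each of the two networks then has its own
$U_{ij}$, $J_i$ and $M$, and the proofs below are unchanged.}

\section{Resilience of the distributed observer}

\subsection{The error dynamics}

Let
\[
 e_i=x-\hat x_i,\qquad z_i=e_i-\hat e_i,\qquad
 \delta_i=\epsilon_i-\hat\epsilon_i,\qquad
 \lambda_i=\begin{bmatrix}z_i\\ \delta_i\end{bmatrix},
\]
so that $e_0=z_0=0$. The definitions give
\begin{equation}\label{signals}
 \zeta_{ij}=W_{ij}(e_i-e_j)+H_{ij}v_{ij},\quad
 \rho_{ij}=W_{ij}(z_i-z_j)+H_{ij}v_{ij},\quad
 \varphi_i-f_i=\nu_i-\Upsilon_i\delta_i .
\end{equation}
Adding \eqref{obs} and \eqref{det1} eliminates $K_{ij}$. Subtracting the sum
from the plant equation gives
\[
 \dot z_i=Az_i+Bw+F_i(\varphi_i-f_i)-\sum_j\hat K_{ij}\rho_{ij}.
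\]
Combining this with \eqref{model}, \eqref{det2}, \eqref{gains} and
\eqref{signals} gives the first equation below. The second follows directly
from \eqref{obs} and \eqref{gains}:
\begin{align}
 \dot\lambda_i&=\mathbf A_i\lambda_i
  +\mathbf B_i\begin{bmatrix}w\\ \nu_i\end{bmatrix}
  -\mathbf Y_i\Pi'\sum_jW_{ij}'U_{ij}^{-1}\rho_{ij},\label{errd}\\
 \dot e_i&=Ae_i+[B\ \ F_i]\begin{bmatrix}w\\ \varphi_i-f_i\end{bmatrix}
  -Y_i\sum_jW_{ij}'U_{ij}^{-1}\zeta_{ij}.\label{erro}
\end{align}

\subsection{The energy balance}

Define
\[
 V_d=\sum_i\lambda_i'\mathbf Y_i^{-1}\lambda_i,\qquad
 V_o=\sum_ie_i'Y_i^{-1}e_i,\qquad
 \sigma=\sum_i\Bigl(\|w\|^2+\|v_i\|^2+\sum_{j\in\mathbf N_i}\|v_{ij}\|^2\Bigr).
\]

\begin{lemma}\label{balance}
Under condition \textup{(B)},
\begin{align}
 \dot V_d+z'Mz+\gamma^{-2}\sum_i\lambda_i'\mathbf R_i\lambda_i
   &\le\sigma+\|\nu\|^2,\label{bald}\\
 \dot V_o+e'Me+\bar\gamma^{-2}e'\bar Re
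   &\le\sigma+\|\varphi-f\|^2.\label{balo}
\end{align}
\end{lemma}

\begin{proof}
Put $p_i=\mathbf Y_i^{-1}\lambda_i$ and $d_i=[w'\ \ \nu_i']'$, and let
$q_{ij}$ be as in \eqref{M}. The derivative of
$\lambda_i'\mathbf Y_i^{-1}\lambda_i$ is
$2p_i'\dot\lambda_i-p_i'\dot{\mathbf Y}_ip_i$. When we substitute
\eqref{errd} and \eqref{ricd}, the terms with $\mathbf A_i$ cancel, leaving
\[
 \frac{d}{dt}\bigl(\lambda_i'\mathbf Y_i^{-1}\lambda_i\bigr)
  +\gamma^{-2}\lambda_i'\mathbf R_i\lambda_i
 =\|d_i\|^2-\|d_i-\mathbf B_i'p_i\|^2
  +\sum_j\bigl(q_{ij}'U_{ij}q_{ij}-2q_{ij}'\rho_{ij}\bigr).
\]
Consider one link and drop the subscript $ij$. By \eqref{signals},
$\rho=Uq-Wz_j+Hv$. Since $U=HH'+Z$,
\[
 q'Uq-2q'\rho=\|v\|^2-\|v+H'q\|^2-(q'Zq-2q'Wz_j).
\]
The last bracket is the summand of \eqref{M}. Summing over $i$ and $j$ and
discarding the subtracted squares proves \eqref{bald}.

This calculation holds for arbitrary $\mathbf A_i,\mathbf B_i,d_i$ and any
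dimension of $\delta_i$, including zero. Equations \eqref{erro} and
\eqref{rico} are the case $\Pi=I$ in which
$\lambda_i,\rho_{ij},\nu_i,\mathbf A_i,\mathbf B_i,\mathbf Y_i,\mathbf R_i,\gamma$
are replaced by
$e_i,\zeta_{ij},\varphi_i-f_i,A,[B\ \ F_i],Y_i,\bar R_i,\bar\gamma$.
This proves \eqref{balo}.
\end{proof}

\subsection{The main result}

\begin{theorem}[{cf.~\cite[Theorem~1]{U18}}]\label{main}
Assume \textup{(A)} and \textup{(B)}. Then the network
\eqref{obs}--\eqref{det2} with the gains \eqref{gains} has the following
properties.
\begin{itemize}
\item[\textup{(i)}] If all disturbances and attack inputs are zero, then
 $x-\hat x_i$ and $\varphi_i$ tend to zero exponentially.
\item[\textup{(ii)}] Suppose that $w,v_i,v_{ij}\in L_2$ and that every $f_i$
 is admissible, or more generally that every $\nu_i\in L_2$. Then
 $x-\hat x_i\in L_2$ and $\varphi_i-f_i\in L_2$ for all $i$, and
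 \begin{multline}\label{bound}
  \int_0^\infty e'Pe\,dt\le\bar\gamma^2\Bigl(
   \sum_i(x(0)-\xi_i)'(\bar X_i+2\gamma^2X_i)(x(0)-\xi_i)\\
   +(1+2\gamma^2)\int_0^\infty\sigma\,dt
   +2(1+\gamma^2)\int_0^\infty\|\nu\|^2dt\Bigr).
 \end{multline}
 Moreover, $x(t)-\hat x_i(t)\to0$ as $t\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $V=V_o+2\gamma^2V_d$ and $g=(1+2\gamma^2)\sigma+2(1+\gamma^2)\|\nu\|^2$.
By \eqref{signals},
$\|\varphi_i-f_i\|^2\le2\|\nu_i\|^2+2\|\Upsilon_i\delta_i\|^2$. Adding
$2\gamma^2$ times \eqref{bald} to \eqref{balo} therefore gives
$\dot V+Q+\bar\gamma^{-2}e'Pe\le g$, where
\[
 Q=\bar\gamma^{-2}e'(\bar R+\bar\gamma^2M-P)e+2z'(R+\gamma^2M)z
   +2\sum_i\delta_i'(\check R_i-\Upsilon_i'\Upsilon_i)\delta_i .
\]
By (A), $Q$ is a positive definite form in $(e,z,\delta)$ with constant
coefficients. By (B), $V$ lies between two constant positive multiples of
$\|e\|^2+\|z\|^2+\|\delta\|^2$. Hence $Q\ge cV$ for some constant $c>0$, and
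\begin{equation}\label{key}
 \dot V+cV+\bar\gamma^{-2}e'Pe\le g .
\end{equation}
Since $P\ge0$, it follows that
\[
 V(t)\le\exp(-ct)V(0)+\int_0^t\exp(-c(t-\tau))\,g(\tau)\,d\tau .
\]
In case (i), $\nu=0$ and $g=0$. So $V$ decays exponentially, and so do $e_i$
and $\varphi_i=-\Upsilon_i\delta_i$.

In case (ii), $g$ is integrable by Lemma~\ref{attack}. Dominated convergence
gives $V(t)\to0$, and hence $e(t)\to0$. Integrating \eqref{key} gives
\[
 c\int_0^\infty V\,dt+\bar\gamma^{-2}\int_0^\infty e'Pe\,dt
 \le V(0)+\int_0^\infty g\,dt .
\]
The first term shows that $e,\delta\in L_2$, so
$\varphi_i-f_i=\nu_i-\Upsilon_i\delta_i\in L_2$. The second term gives
\eqref{bound}, because $e_i(0)=z_i(0)=x(0)-\xi_i$ and $\delta_i(0)=0$.
\end{proof}

The pointwise convergence in (ii) is not part of \cite[Theorem~1]{U18}. For
bounded coefficients, a statement of this kind is in \cite[Lemma~2]{U19}.

\subsection{The weight on the initial error}

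This subsection is not needed for the proof. It explains the one difference
between \eqref{bound} and the bound in~\cite{U18}, where the initial error
has the weight $\bar X_i^{-1}+2\gamma^2X_i^{-1}$. Theorem~\ref{main} gives
exactly that bound if the Riccati equations are started at $\mathbf X_i$ and
$\bar X_i$. In~\cite{U18}, however, they are started at the inverses, as they
are here. We regard this as a misprint, since \cite[Theorem~1]{ZU} and
\cite[Lemma~2]{U19} use the convention of \eqref{bound}. The following
example shows that the printed combination is false.

Take $N=n=1$, so that $M=0$, and drop the node index. Let
\begin{gather*}
 A=\Omega=0,\qquad B=C=D=F=\Upsilon=P=1,\qquad \Gamma=-1,\\
 \mathbf R=2I,\quad \gamma=6,\quad \mathbf X=I,\qquad
 \bar R=2,\quad \bar\gamma=2,\quad \bar X=\tfrac12 .
\end{gather*}
Then $G(s)=1$, condition (A) holds, and $Y\equiv2$ solves \eqref{rico}. Write
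\eqref{ricd} as $\dot{\mathbf Y}=\mathcal R(\mathbf Y)$. For
$S=\left[\begin{smallmatrix}3&-2\\-2&5\end{smallmatrix}\right]$ we have
$I<S<7I$ and $\mathcal R(S)=-3I+S^2/18<0$. Since $\mathbf B\mathbf B'>0$, we
also have $\mathcal R(\theta I)>0$ for some $\theta\in(0,1)$.

The solution starts at $I$ and stays strictly between $\theta I$ and $S$.
Indeed, at a first contact with $S$ there would be a vector $u\ne0$ with
$\mathbf Yu=Su$ and $u'\dot{\mathbf Y}u\ge0$. But $u'\mathcal R(\mathbf Y)u$
depends on $\mathbf Y$ only through $\mathbf Yu$, so it equals
$u'\mathcal R(S)u<0$. The same argument with the signs reversed excludes
contact with $\theta I$. Thus (B) holds.

Now take $x(0)\ne\xi$, with no disturbances or attack, so that
$\int_0^\infty e'Pe\,dt>0$. Change the units of the states by a factor
$\kappa>0$: multiply $x(0),\xi,B,F,\Gamma$ by $\kappa$, multiply $C,\Upsilon$
by $\kappa^{-1}$, and multiply $P,\mathbf R,\bar R,\mathbf X,\bar X$ by
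$\kappa^{-2}$. The Riccati solutions are multiplied by $\kappa^2$ and the
errors by $\kappa$. Conditions (A) and (B) still hold, and both sides of
\eqref{bound} are unchanged. The printed right-hand side, however, is
multiplied by $\kappa^4$, so the printed bound fails for small $\kappa$.

\section{Conclusion}

Under the LMI and Riccati conditions (A) and (B), the resilience theorem
of~\cite{U18}, with its initial weight corrected, follows from the single
inequality \eqref{key}. The Riccati equations cancel the plant dynamics, each
link leaves one term of the matrix $M$, and the LMIs say that the remaining
form is positive definite.

\end{document}
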